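# A Short Proof of Existence, Uniqueness and FIFO for Dynamic Network Loading with Affine Travel Times and Stepwise Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Dynamic Network Loading Problem (DNLP) asks for the arc flows and travel times produced by given path departure rates. Farver (2001) studied finite networks with stepwise departure rates on a bounded period, in which each arc's travel time is a nondecreasing affine function of its volume with positive intercept. She showed that the problem has a unique solution, that this solution is piecewise linear and first-in first-out (FIFO), and that each exit flow rate is at most the reciprocal of the slope of the arc's travel time function.

We give a short, self-contained proof of this theorem, including the strong form of FIFO. We attach to each arc a clock on which every traversal lasts exactly the free flow time. With this clock, the solution is advanced in time by adding, composing and inverting increasing functions, so FIFO requires no estimate. One induction treats the whole network. The same argument gives existence, uniqueness and strict FIFO for arbitrary integrable departure rates.

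## CHAPTER 1: INTRODUCTION

Traffic forecasting and route guidance depend on predicting how congestion will develop. Dynamic traffic assignment models make this prediction by alternating between choosing routes and computing the travel times that those choices cause. The second task is network loading, and an assignment model is well defined only if this task has exactly one answer.

### 1.1 The Dynamic Network Loading Problem

In the model considered here, a vehicle that enters an arc at time $t$ and finds a volume $X(t)$ on it leaves at time

$$s(t)=t+\beta+\alpha X(t),\qquad \alpha\ge 0,\quad \beta>0.$$

It then enters the next arc of its path. The volume is $X=U-V$, where $U$ and $V$ are the cumulative entrance and exit flows.

The main theorem of Farver (2001), her Theorem 2, concerns stepwise departure rates on a general network. It gives existence, uniqueness, FIFO, and stepwise exit flow rates bounded by $1/\alpha$. Her Theorem 1 gives strong FIFO for one arc, and her Theorem 3 gives the piecewise linear form of the solution. Our Theorem 1 contains all three.

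### 1.2 Motivation for a Change of Clock

The difficulty is the minus sign in $X=U-V$. A fast outflow shortens the travel time, and might let a later vehicle leave before an earlier one. We absorb this sign into a new unknown,

$$w(t)=t-\alpha V(t).$$

To interpret $w$, picture a conveyor belt of length $\beta$ that runs at unit speed, except that it loses time $\alpha$ for each unit of flow it unloads. A vehicle placed behind $X$ units of flow stays on the belt for time $\beta+\alpha X$, and $w(t)$ is the distance the belt has moved. This picture suggests the identity

$$w(s(t))=w(t)+\beta .$$

We prove the identity in one line, without using the picture. It carries the monotonicity of $w$ from entrance times to exit times. In turn, $s=\beta+\alpha U+w$ is strictly increasing whenever $w$ is.

### 1.3 Objectives and Contributions

For affine travel times with $\alpha\ge0$ and $\beta>0$, our objectives are to:

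- prove Farver's Theorems 1–3 together, for stepwise departure rates, without assuming FIFO in the uniqueness statement;
- show that the same proof gives existence, uniqueness and strict FIFO for integrable departure rates; and
- express an arc's exit time function through an explicit recursion in its entrance flow.

No result from the literature is used in the proofs.

### 1.4 Background

#### 1.4.1 The FIFO Property on One Arc

Friesz et al. (1993, Theorem 1) proved that affine travel times give strictly increasing exit times. Their argument is the closest to ours. It proceeds over successive time intervals, differentiates the inverse exit time function, and maintains the inequality $s'>\alpha u$, where $u=U'$. Zhu and Marcotte (2000) obtained strong FIFO for bounded entrance rates. Farver, building on Chabini and Kachani (1999), maintains $s'\ge\gamma_i+\alpha u$ on the $i$th interval, where $\gamma_{i+1}=\gamma_i/(\gamma_i+\alpha M)$ and $M$ bounds the entrance rate.

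Carey and McCartney (2002) studied the model analytically for particular inflows. Graf, Harks and Markl (2024, Theorem 4.5) give existence and uniqueness of arc outflows for inflows in $L^p_{\mathrm{loc}}$, $1<p<\infty$.

The inequality $s'>\alpha u$ says that $w'>0$, so the property we maintain is essentially that of Friesz et al. Our contribution is to obtain it from an exact identity between cumulative quantities. This identity is an integrated form of the familiar relation $v(s(t))s'(t)=u(t)$ for the exit rate $v=V'$. We have not seen it used for this model.

The underlying device is well known elsewhere. The equation $w\circ s=w+\beta$ is Abel's functional equation. Related ideas are the virtual time of processor sharing (Parekh and Gallager 1993) and the use of a common speed to enforce FIFO in vehicle routing (Ichoua, Gendreau and Potvin 2003).

#### 1.4.2 General Networks

Xu et al. (1999) studied the loading problem on networks. Advancing all arcs by the least free flow time is a standard technique, which we adopt. Farver uses it together with a network-wide bound on entrance rates, which her one-arc theorem requires. Meunier and Wagner (2008) use it for general travel time models that satisfy a FIFO axiom.

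### 1.5 Outline

Chapter 2 states the model and proves the theorem. The proof occupies Sections 2.4.1–2.4.3, and Section 2.4.4 gives two consequences. Chapter 3 compares the argument with the original.

## CHAPTER 2: FORMULATION AND ANALYSIS OF THE NETWORK LOADING MODEL

### 2.1 Discussion of Assumptions

The network has finitely many arcs and finitely many paths, each a finite sequence of arcs. It may contain cycles. We make two assumptions.

**(A)** Arc $a$ has performance function $D_a(x)=\beta_a+\alpha_a x$, with $\alpha_a\ge0$ and $\beta_a>0$.

**(B)** The departure rate $f_p$ of path $p$ is a nonnegative step function with finitely many steps, and it vanishes outside $[0,T]$.

These are Farver's assumptions. Positivity of $\beta_a$ is implicit in her statements, since her inductions advance by $\min_a\beta_a$, and it cannot be dropped. On one arc with $\alpha=1$, $\beta=0$ and departure rate $2$ on $[0,1)$, the exit flow $V(t)=\min(t,2)$, $t\ge0$, solves the equations below, but $s$ is constant on $[1,2]$.

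### 2.2 Notation and Definitions

Time ranges over $\mathbb R$. For a path $p$ and an arc $a$ on it, we use the following notation.

- $F_p(t)=\int_{-\infty}^t f_p$: cumulative departures on $p$.
- $u_{ap},\,v_{ap}$: the entrance and exit flow rates of $p$ on $a$.
- $U_{ap},\,V_{ap}$: the integrals of these rates from $-\infty$ to $t$.
- $u_a,\,v_a,\,U_a,\,V_a$: the corresponding sums over the paths through $a$.
- $\Delta=\min_a\beta_a>0$: the least free flow time.

If a path repeats an arc, each passage has its own variables. Rates that agree almost everywhere are identified, and step functions are taken to be right-continuous. *Piecewise linear* always means continuous with finitely many linear pieces.

**FIFO Property.** An arc with exit time function $s_a$ is *strictly FIFO* if $s_a$ is strictly increasing. It is *strongly FIFO* if, for some $\gamma>0$,

$$s_a(t_2)-s_a(t_1)\ge\gamma\,(t_2-t_1)\qquad\text{for all } t_1<t_2 .$$

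### 2.3 Formulation of the Dynamic Network Loading Problem

A *solution* is a family of nonnegative, locally integrable rates $u_{ap},v_{ap}$ that vanish before time $0$ and satisfy the following equations for all $t$.

**Arc Dynamics**

$$X_a(t)=U_a(t)-V_a(t).\tag{1}$$

**Flow Conservation**

$$U_{ap}(t)=\begin{cases}F_p(t)&\text{if $a$ is the first arc of $p$,}\\ V_{bp}(t)&\text{if $b$ immediately precedes $a$ on $p$.}\end{cases}\tag{2}$$

**Arc Performance**

$$s_a(t)=t+\beta_a+\alpha_aX_a(t).\tag{3}$$

**Flow Propagation**

$$V_{ap}(t)=\int_{\{z\le t\,:\ s_a(z)\le t\}}u_{ap}(z)\,dz.\tag{4}$$

Equation (4) allows overtaking. The restriction $z\le t$ expresses the convention that volumes are nonnegative: it implies $X_a\ge0$, and it is redundant when $X_a\ge0$. Whenever $V_a\le U_a$, and hence in every solution, (1) and (3) give

$$s_a(t)\ge t+\Delta.\tag{5}$$

A *solution up to $\tau$* is defined in the same way, with all functions and equations restricted to $(-\infty,\tau]$.

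### 2.4 Analysis of the Dynamic Network Loading Problem

#### 2.4.1 Properties of Piecewise Linear Functions

We use two elementary facts. First, linear combinations and compositions of piecewise linear functions are piecewise linear. Second, a strictly increasing piecewise linear function $g$ on $(-\infty,\tau]$ has a strictly increasing piecewise linear inverse on $(-\infty,g(\tau)]$, obtained by reflecting its graph.

#### 2.4.2 Analysis of One Arc

Define the *clock* of arc $a$ by

$$w_a(t)=t-\alpha_aV_a(t).$$

Equations (1) and (3) then give

$$s_a=\beta_a+\alpha_aU_a+w_a.\tag{6}$$

**Lemma 1** *If $s_a(z)=t$ and $V_a(t)=U_a(z)$, then $w_a(t)=\beta_a+w_a(z)$.*

**Proof of Lemma 1:**

By the hypotheses and (6), $\;w_a(t)=s_a(z)-\alpha_aU_a(z)=\beta_a+w_a(z)$. □

#### 2.4.3 Existence and Uniqueness of a Solution for General Networks

**Theorem 1** *Under assumptions (A) and (B):*

*(i) the DNLP has exactly one solution, and the network is empty after a finite time $T_\infty$;*

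*(ii) all cumulative flows, volumes and exit time functions are piecewise linear, so all entrance and exit flow rates are stepwise;*

*(iii) every arc is strongly FIFO; and*

*(iv) $\alpha_av_a(t)<1$ for every arc $a$ and time $t$.*

**Proof of Theorem 1:**

We prove the following statement for $\tau=0,\Delta,2\Delta,\dots$

**Induction Hypothesis.** *There is exactly one solution up to $\tau$. Its cumulative flows are piecewise linear and its clocks are strictly increasing.*

**Base Case: $\tau=0$.** All flows vanish, and $w_a(t)=t$.

**Induction Step: from $\tau$ to $\tau+\Delta$.** By (6), each $s_a$ is piecewise linear and strictly increasing on $(-\infty,\tau]$. Let $r_a$ be its inverse. By (5), $r_a(t)$ is defined for all $t\le\tau+\Delta$, and $r_a(t)\le t-\Delta\le\tau$ for these $t$.

Consider any continuation of the flows to time $\tau+\Delta$ that has $V_a\le U_a$ on every arc. It satisfies (5), so no $z>\tau$ has $s_a(z)\le\tau+\Delta$. The domain of integration in (4) is therefore $(-\infty,r_a(t)]$. For such a continuation, (4) is thus equivalent to

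$$V_{ap}(t)=U_{ap}(r_a(t)),\qquad t\le\tau+\Delta.\tag{7}$$

The right side involves only the solution up to $\tau$. Every solution up to $\tau+\Delta$ is a continuation of this kind, so it is determined by (7) and (2). This proves uniqueness.

For existence, define the functions $V_{ap}$ by (7), and then the functions $U_{ap}$ by (2). They continue the old flows, which satisfy the same equations for $t\le\tau$. They are nondecreasing and piecewise linear, so they are integrals of nonnegative rates. They satisfy $V_{ap}\le U_{ap}$ because $r_a(t)\le t$. Hence (4) holds, and they form a solution.

Finally, summing (7) over $p$ and applying Lemma 1 with $z=r_a(t)$ gives

$$w_a(t)=\beta_a+w_a(r_a(t)),\qquad t\le\tau+\Delta.\tag{8}$$

The function $r_a$ is strictly increasing and takes values in $(-\infty,\tau]$, where $w_a$ is strictly increasing. So $w_a$ is strictly increasing up to $\tau+\Delta$, and the induction is complete.

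**Conclusion.** By uniqueness, the solutions up to $0,\Delta,2\Delta,\dots$ continue one another. They give exactly one solution on $\mathbb R$, and (7) and (8) hold for all $t$ with $r_a=s_a^{-1}$.

By (7), if $U_{ap}$ equals $F_p(T)$ from time $z$ on, then $V_{ap}$ equals $F_p(T)$ from time $s_a(z)$ on. Apply this along each path, starting with $z=T$. We obtain a finite $T_\infty$ after which $U_{ap}=V_{ap}=F_p(T)$ for every $p$ and every $a$ on $p$. This proves (i). It also proves (ii), since no breakpoint occurs after $T_\infty$.

Each clock $w_a$ is now strictly increasing with finitely many linear pieces. Its slope $1-\alpha_av_a$ therefore has a positive minimum $\gamma_a$, which proves (iv). By (6), for $t_1<t_2$,

$$s_a(t_2)-s_a(t_1)\ \ge\ w_a(t_2)-w_a(t_1)\ \ge\ \gamma_a(t_2-t_1).$$

This proves (iii). □

#### 2.4.4 Solution Properties for a Larger Class of Input Functions

The results of this section are not needed for Theorem 1. The induction above took no derivatives and used no bound on the rates, so it extends beyond step functions.

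**Corollary 1** *Assume (A), and let each $f_p$ be nonnegative, integrable and zero outside $[0,T]$. Then the DNLP has exactly one solution, the network empties in finite time, every arc is strictly FIFO, and $\alpha_av_a\le1$ almost everywhere.*

**Proof of Corollary 1:**

Repeat the induction with "continuous" in place of "piecewise linear". The inverse $r_a$ has the same domain as before, because $s_a(t)=t+\beta_a$ for $t\le0$. The only new point is that the function $V_{ap}$ defined by (7) must be the integral of a rate.

If $\alpha_a=0$, this holds because $V_{ap}(t)=U_{ap}(t-\beta_a)$. If $\alpha_a>0$, we use (8), which was derived from (6) and (7) alone. It shows that $t-\alpha_aV_a(t)$ is increasing. Thus $V_a$ is Lipschitz with constant $1/\alpha_a$, and so is each of its nondecreasing summands $V_{ap}$. This gives both the required rates and their bound.

Strict FIFO follows from (6), and the network empties by the same argument as before. □

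The clock also gives an explicit solution for an arc in terms of its entrance flow. From it we recover explicit FIFO constants like those in Farver's proof.

**Corollary 2** *Under the assumptions of Corollary 1, fix an arc and omit its subscript. Its clock $w$ is a bijection of $\mathbb R$, and the inverse $\varphi=w^{-1}$ is determined by*

$$\varphi(x)=x\quad(x\le0),\qquad \varphi(x)=x+\alpha\,U\big(\varphi(x-\beta)\big).\tag{9}$$

*The exit time function is given by $s(\varphi(x))=\varphi(x+\beta)$. If also $u\le M$, then for every integer $n\ge0$,*

$$s(t_2)-s(t_1)\ \ge\ \frac{t_2-t_1}{1+\alpha M+\dots+(\alpha M)^n}\qquad(t_1<t_2\le n\beta).$$

**Proof of Corollary 2:**

The clock is continuous, strictly increasing and equal to $t$ for $t\le0$. By (8) it satisfies $w\circ s=w+\beta$, so it is unbounded above. Hence $w$ is a bijection, and $s(\varphi(x))=\varphi(x+\beta)$. Evaluating (6) at $\varphi(x-\beta)$ gives (9), which determines each value of $\varphi$ in finitely many steps.

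Let $L_n=1+\alpha M+\dots+(\alpha M)^n$. Since $L_{n+1}=1+\alpha ML_n$, induction with (9) shows that $\varphi$ is $L_n$-Lipschitz on $(-\infty,n\beta]$. Using $w(t)\le t$ and then (6), we obtain

$$t_2-t_1\le L_n\big(w(t_2)-w(t_1)\big)\le L_n\big(s(t_2)-s(t_1)\big).$$

□

## CHAPTER 3: CONCLUSIONS AND FURTHER DIRECTIONS OF RESEARCH

The original proof of the statements in Theorem 1 uses two lemmas on inverse functions and three inductions: one for a single arc, one for the network, and one for the form of the solution. It differentiates the flow propagation equation, bounds the resulting quotient, and tracks a sequence of slope constants. Those constants in turn require bounds on the entrance rates throughout the network.

Here Lemma 1 replaces all of these estimates. Since no rate bound has to be passed from arc to arc, the single arc needs no separate theorem. Since paths are propagated through their cumulative flows, there is no division by an entrance rate that might vanish. Strong FIFO and the exit rate bound both follow at the end from the least slope of the clock.

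We have not considered the number of breakpoints or the running time of Farver's algorithms. Recursion (9) has a constant delay and may be convenient for those questions. Our argument relies on the affine form of $D_a$ through (6), and we make no claim about nonlinear performance functions.

## REFERENCES

M. Carey and M. McCartney (2002). Behaviour of a Whole-Link Travel Time Model Used in Dynamic Traffic Assignment. *Transportation Research Part B* 36 (1), pp. 83–95.

I. Chabini and S. Kachani (1999). An Analytical Dynamic Network Loading Model: Formulation, Analysis and Solution Algorithms. Internal report, as cited in Farver (2001).

J. M. Farver (2001). Continuous Time Algorithms for a Variant of the Dynamic Traffic Assignment Problem. Master's thesis, Massachusetts Institute of Technology.

T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin and B. W. Wie (1993). A Variational Inequality Formulation of the Dynamic Network User Equilibrium Problem. *Operations Research* 41 (1).

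L. Graf, T. Harks and M. Markl (2024). Stochastic Prediction Equilibrium for Dynamic Traffic Assignment. arXiv:2409.12650.

S. Ichoua, M. Gendreau and J.-Y. Potvin (2003). Vehicle Dispatching with Time-Dependent Travel Times. *European Journal of Operational Research* 144 (2), pp. 379–396.

F. Meunier and N. Wagner (2008). Dynamic Assignment: There Is an Equilibrium! arXiv:0810.2486.

A. K. Parekh and R. G. Gallager (1993). A Generalized Processor Sharing Approach to Flow Control in Integrated Services Networks: The Single-Node Case. *IEEE/ACM Transactions on Networking* 1 (3), pp. 344–357.

Y. W. Xu, J. H. Wu, M. Florian, P. Marcotte and D. L. Zhu (1999). Advances in the Continuous Dynamic Network Loading Problem. *Transportation Science* 33 (4), pp. 341–353.

D. L. Zhu and P. Marcotte (2000). On the Existence of Solutions to the Dynamic User Equilibrium Problem. *Transportation Science* 34 (4), pp. 402–414.
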